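# How Sparse Can a Random Projection Be? Sharp Thresholds for Discrete-Choice Models with Large Choice Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many of the $d$ alternatives in a market a researcher must read to identify the coefficients of a multinomial choice model with arbitrarily correlated utility shocks. Choices may be individual, or market shares measured with error. If one product's demand responds to its own covariates in every market, then order $d^{1/3}$ alternatives are necessary and sufficient for fixed accuracy. If this is known only for a fixed fraction of markets, the answer is order $d^{1/2}$. We also find the exact order of the dependence on accuracy. A sparse random projection with three rows attains both thresholds. The lower bounds apply to every method of selecting alternatives, including adaptive and choice-based sampling, and to any number of markets.

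## 1. Introduction

A researcher facing thousands of alternatives would like to leave most of them unread. In the logit model, the chosen alternative and one sampled rival suffice for consistent estimation (McFadden, 1978). Chiong and Shum (2016) study a much larger model, in which the joint distribution of the utility shocks is unrestricted. They compress its data with a *sparse* random matrix, each row of which touches about $\sqrt d$ of the $d$ alternatives.

The number $\sqrt d$ comes from a variance formula for projected lengths (Li, Hastie and Church, 2006), which makes no use of the choice model. In this paper we ask how much sparsity the choice model itself permits.

Suppose that the covariates of one product vary freely, and that its demand has slope at least $\lambda$ in its own utility. The full data then identify the coefficient vector $\beta$. Let $m^*$ be the least number of alternatives that must be read per market to determine $\beta$ within distance $\delta$, and put $\Lambda=\log(1/(\lambda\delta))$. We prove the following, with no logarithmic gaps.

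| The conditions hold | Order of $m^*$ |
|---|---|
| in every market | $\min\{d,\ d^{1/3}\Lambda^{2/3}\}$ |
| in at least half of the markets | $\min\{d,\ d^{1/2}\Lambda^{1/2}\}$ |

Thus square-root sparsity is the right order under the weaker condition, and it can be improved by a power of $d$ under the stronger one. In both cases it is enough to project each market to three dimensions.

Below these thresholds, almost opposite coefficient vectors can generate exactly the same distribution of recorded data. In particular, McFadden's method has no extension to this model that reads a bounded number of alternatives.

Our results concern worst-case identification. We do not bound the number of markets needed for estimation. The lower bounds need some noise in the shares, although a relative error of one percent is enough.

### 1.1. Related Literature

Fox (2007) estimates semiparametric models from subsets of alternatives under a rank-order property, which holds for exchangeable shocks. Guevara and Ben-Akiva (2013) extend McFadden's correction to parametric extreme value models, with consistency as the sampled set grows. Nerella and Bhat (2004) and Keane and Wasi (2012) study sampling in mixed logit models numerically. We know of no earlier bound on the number of alternatives required when the shocks are unrestricted.

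The closest sharp result is that of Chierichetti et al. (2024). They show that offering consumers menus of size $\Theta(\sqrt d)$ is necessary and sufficient to predict random utility choices from all menus. In their problem the researcher controls the menu. In ours the consumer faces every alternative, and the unread alternatives are omitted variables with an unknown distribution. This is a form of the restricted focus of attention of Ben-David and Dichterman (1998).

Our methods come from the polynomial approximation of Boolean functions. The square-root upper bound is a fairly direct use of approximate inclusion–exclusion (Linial and Nisan, 1990; Buhrman et al., 1999). The exponent $1/3$ goes back to Minsky and Papert (1969) and Klivans and Servedio (2004); see also Diakonikolas, Kane and Ren (2025). We adapt the Klivans–Servedio pruning argument to real utilities and a continuum of consumers. Lemma 3 below is known in substance. It combines hardness amplification by gapped majority (Bouland et al., 2017) with the product argument of O'Donnell and Servedio (2010), and its first step follows Špalek (2008). The square-root lower bound requires a new construction, Lemma 4, because the observed choice itself reveals information about the unread alternatives.

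Section 2 presents the model, and Section 3 states the results. Section 4 describes the examples behind the lower bounds. Section 5 concludes. Proofs are in the appendices. Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences.

## 2. Modeling Framework

Alternative $j\in\{1,\dots,d\}$ has a row $X_j$ of $b\ge2$ covariates and gives utility $X_j\beta+\epsilon_j$, where $\|\beta\|=1$. The shock vector $\epsilon$ is independent of the $d\times b$ matrix $X$. Its distribution $F$ has a density and is otherwise unrestricted. The choice probabilities are

$$p_j(u)=\Pr(u_j+\epsilon_j\ge u_i+\epsilon_i\text{ for all }i).$$

Markets are i.i.d. Each yields $X$ and a vector $y$ in the probability simplex with

$$\mathbb E[y\mid X]=p(X\beta).\tag{1}$$

This covers an individual choice, sampled shares, and shares with mean-zero measurement error. A *structure* consists of $\beta$, $F$ and a law of $(X,y)$ satisfying (1). Primes refer to a second structure.

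### 2.1. Identification with Uncompressed Data

Some variation in the covariates is needed even without compression. We require it of one product only. Let $\nu$ be the uniform distribution on the unit ball of $\mathbb R^b$, and let $X_{-1}$ collect the rows other than the first. Fix $\kappa\in(0,1/2]$ and $\lambda>0$.

**Definition 1 (Regularity).** A value of $X_{-1}$ is *regular* if

1. the conditional law of $X_1$ given this value is at least $\kappa\nu$; and
2. $p_1(v,X_{-1}\beta)-p_1(\tilde v,X_{-1}\beta)\ge\lambda(v-\tilde v)$ whenever $-1\le\tilde v\le v\le1$.

**Assumption 1.** $X_{-1}$ is regular almost surely.

**Assumption 2.** $X_{-1}$ is regular with probability at least $1/2$.

For example, a logit model with bounded covariates satisfies the slope condition everywhere, with $\lambda$ of order $1/d$.

**Proposition 1.** *Fix a regular value of $X_{-1}$. For every unit vector $\beta'$ and every $F'$,*

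$$\int\big(p_1(X\beta)-p_1'(X\beta')\big)^2\,\nu(dX_1)\ \ge\ \frac{\lambda^2\|\beta-\beta'\|^2}{4(b+2)}.$$

*Hence, under either assumption, the law of $(X,y)$ identifies $\beta$.*

## 3. Sparse Random Projection

**Definition 2 (Sparse design).** An *$m$-sparse design* is a procedure that, in each market, sees $y$, reads at most $m$ rows of $X$, and records a function of what it has seen. The rows may be selected at random and may depend on everything seen so far. Two structures are *equivalent* under the design if its record has the same law under both, for every number of markets.

This includes sampling of alternatives, and multiplication by any random matrix with at most $m$ nonzero columns. The upper bounds use one particular design.

**Definition 3 (Sparse Gaussian projection).** Independently in each market, and independently of the data, draw a uniform set $S$ of $m$ alternatives. Let $R$ be a $3\times d$ matrix with independent standard normal entries in the columns $S$ and zeros elsewhere. Record $(R,RX,Ry)$.

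This matrix differs from Chiong and Shum's in having Gaussian nonzero entries on a common set of columns, and in being redrawn for each market.

### 3.1. Sufficient Sparsity

**Theorem 1.** *Let two structures be equivalent under the $m$-sparse Gaussian projection, where $1\le m\le d$.*

*(i) If the first satisfies Assumption 1, then*
$$\lambda\|\beta-\beta'\|\le C\sqrt{b/\kappa}\ \exp\big(-c\sqrt{m^3/d}\,\big).$$

*(ii) If the first satisfies Assumption 2, then*
$$\lambda\|\beta-\beta'\|\le C\sqrt{b/\kappa}\ \exp\big(-c\,m^2/d\big).$$

The second structure need not satisfy either assumption, and it may have a different covariate distribution.

To see where the exponents come from, note that a consumer buys product 1 when it wins $d-1$ comparisons. A conjunction of $t$ comparisons can be approximated by a polynomial of degree about $\sqrt t$, and a sparse projection identifies the expectations of low-degree polynomials. Taking $t=d$ gives part (ii).

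For part (i), suppose that many consumers have more than $t$ rivals which might beat product 1. Some rival then threatens about a fraction $t/d$ of these consumers, and conditioning on that rival being attractive removes them. After about $d/t$ such steps, few are left. The total number of rows involved is about $d/t+\sqrt t$, whose minimum has order $d^{1/3}$. The conditioning event may be rare, which is why regularity is needed in every market.

### 3.2. Necessary Sparsity

**Theorem 2.** *Let $1\le m\le cd$ and $\lambda\le c$, and let $\beta,\beta'$ be unit vectors with $\beta'\ne-\beta$. In each case below there are two structures, with coefficients $\beta$ and $\beta'$, that are equivalent under every $m$-sparse design.*

*(i) If $\lambda\|\beta-\beta'\|\le c\exp(-C\sqrt{m^3/d}\,)$, both can be chosen to satisfy Assumption 1.*

*(ii) If $\lambda\|\beta-\beta'\|\le c\exp(-Cm^2/d)$, both can be chosen to satisfy Assumption 2.*

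*In these structures $y$ is one consumer's choice. If the hypotheses hold with $\lambda/\tau$ in place of $\lambda$, where $0<\tau\le1$, one can instead arrange that $|y_j-p_j(X\beta)|\le\tau$ and $p_j(X\beta)\ge(1-\tau)/d$ for all $j$, and likewise in the second structure.*

Taking $\tau=1/(200d)$ gives aggregate data in which every share is correct to within one percent of its value. The slope $\lambda$ can still have order $1/d$.

**Corollary 1.** *Fix $b$ and $\kappa$. Let $\lambda\le c$, $0<\delta\le1$ and $\Lambda=\log(1/(\lambda\delta))$. Let $m^*$ be the least $m\ge1$ for which some $m$-sparse design has the following property: any two equivalent structures satisfying the assumption have $\|\beta-\beta'\|\le\delta$. Then*

$$m^*\asymp\min\{d,\,d^{1/3}\Lambda^{2/3}\}\ \text{ under Assumption 1},\qquad m^*\asymp\min\{d,\sqrt{d\Lambda}\}\ \text{ under Assumption 2}.$$

The fraction $1/2$ in Assumption 2 can be replaced by any fixed number in $(0,1)$, with a change of constants. Regularity in 99 percent of markets therefore gives the exponent $1/2$.

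Theorem 2(i) would be false for exact shares. Suppose that $y=p(X\beta)$ and Assumption 1 holds. For $\nu$-almost every $x$, conditioning on $X_1=x$ leaves the support of $X_{-1}$ unchanged. The conditional essential supremum of $y_1$ is then $g(x\beta)$, for a function $g$ with slope at least $\lambda$. By the proof of Proposition 1, one row identifies $\beta$ among such structures. Theorem 2 shows that this conclusion does not survive measurement error.

## 4. Examples

This section describes the consumers used in Theorem 2. Appendix B supplies the covariate distributions that make the structures equivalent.

### 4.1. Setup

Product 1 has covariates $x$ in the unit ball. Each rival has covariates

$$X_j=\frac{8z_j(\beta+\beta')^{\top}}{1+\beta\cdot\beta'},\qquad z_j\in\{0,1\}.$$

Its index is $8z_j$ under both coefficient vectors. We call it *promoted* if $z_j=1$. Let $U_j$ be uniform on $(-\frac12,\frac12)$ and $V$ uniform on $(-2,2)$, all independent.

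A *list shopper* has a list $L$ of rivals and a fallback alternative $i$. Her shocks are $U_j-4$ for $j\in L$, $U_i$ for the fallback, and $U_j-20$ otherwise. She buys a promoted rival on her list if there is one, and otherwise buys her fallback.

### 4.2. Demand That Responds in Every Market

Let alternative 2 be an outside option with $X_2=0$, and let $3,\dots,d$ be the rivals. A mass $4\lambda\le1/2$ of consumers has $\epsilon_1=V$, $\epsilon_2=U_2$, and $\epsilon_j=U_j-20$ otherwise. They buy product 1 with probability $(2+u_1)/4$, and otherwise take the outside option. This gives slope $\lambda$ for every $z$.

The remaining consumers are list shoppers with a random list and sign $(L,\theta)$. In the first structure the fallback is 1 when $\theta=1$ and 2 when $\theta=-1$. The second structure reverses this rule. Put

$$D(z)=\mathbb E\big[\theta\,\mathbf 1\{z_j=0\text{ for all }j\in L\}\big].\tag{2}$$

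Every rival has the same demand in the two structures, while

$$p_1-p_1'=p_2'-p_2=\Delta(x,z):=(1-4\lambda)D(z)+\lambda x(\beta-\beta').\tag{3}$$

### 4.3. Demand That Responds in Most Markets

Now let $2,\dots,d$ be the rivals, and suppose that $w=\sum_jz_j\ge1$. An *$s$-shopper* is a list shopper with fallback 1 who lists each rival independently with probability $1-s$. She buys product 1 with probability $s^w$.

Put $\rho=e^{-5}$. A mass $4\lambda/\rho\le1/2$ of consumers draws a list in this way with $s=\rho$. Their shocks are $V$ for product 1, $U_j-4$ for listed rivals, and $U_j-8$ for unlisted rivals. They buy product 1 with probability $\rho^w(2+u_1-e_w)/4$, where $e_w=\mathbb E\max_{j\le w}U_j\in[0,\frac12)$.

Take a random pair $(s,\theta)\in[e^{-4},1]\times\{\pm1\}$, and write

$$\phi(w)=\mathbb E[s^w],\qquad\chi(w)=\mathbb E[\theta s^w].\tag{4}$$

Add $s$-shoppers according to the law of this pair, weighted by $(2-\theta)/8$ in the first structure and by $(2+\theta)/8$ in the second. Complete each population with $0$-shoppers. The two demands for product 1 are

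$$\begin{aligned}P&=\tfrac14\phi(w)-\tfrac18\chi(w)+\lambda\rho^{w-1}(2+x\beta-e_w),\\ P'&=\tfrac14\phi(w)+\tfrac18\chi(w)+\lambda\rho^{w-1}(2+x\beta'-e_w).\end{aligned}\tag{5}$$

Both lie in $[\phi/8,\,3\phi/4]$, because $|\chi|\le\phi$ and $\rho^w\le\phi(w)$. Both have slope $\lambda$ when $w=1$. By symmetry, the remaining demand is divided equally among the promoted rivals.

## 5. Conclusion

With unrestricted shocks, a vanishing fraction of a large choice set suffices to determine the utility coefficients to any fixed accuracy. The number of alternatives read must nevertheless grow as a power of $d$. That power is $1/3$ when one product's demand always responds to its covariates, and $1/2$ when it does so only in a fixed fraction of markets.

We have not determined how many markets estimation requires near these thresholds. Nor have we determined the thresholds when shares are known to be multinomial frequencies from many consumers, or when they are exact and only Assumption 2 holds.

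## Appendix A. Proofs of Proposition 1 and Theorem 1

We begin with two auxiliary lemmas.

**Lemma 1** (Buhrman et al., 1999; see also Gao and Gao, 2026, Lemma 5.1). *There is an absolute constant $C_0$ such that, for all $n$ and all $\ell\ge1$, some polynomial of degree at most $C_0\sqrt{n\ell}$ differs from $z_1\cdots z_n$ by at most $e^{-\ell}$ on $\{0,1\}^n$.*

Consider two structures that are equivalent under Definition 3. Under either one, write $u=X\beta$, $u'=X\beta'$, $P=p_1(u)$ and $P'=p_1'(u')$.

Let $R_1,R_2,R_3$ be the rows of $R$. For each $S$, the expectations of $\exp\{\mathrm i(R_1u+R_2u'+R_3y)\}$ under the two structures agree for almost every $R$ supported on $S$. By continuity they agree for every such $R$. Hence $(u_S,u'_S,y_S)$ has the same law under both structures.

Say that a function has *order $r$* if it is a finite sum of bounded measurable functions, each depending on $(u_1,u_1')$ and at most $r$ other pairs $(u_j,u_j')$. Orders add under multiplication. By (1), every $f$ of order $m-1$ satisfies

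$$\mathbb E f=\mathbb E'f,\qquad \mathbb E[fP]=\mathbb E'[fP'].\tag{6}$$

**Lemma 2.** *Let $H$ be an indicator of order $r_0$, and let $A,A'$ have order $r$, where $r_0+2r\le m-1$. Suppose that $|A-P|\le\eta$ and $|A'-P'|\le\eta$ on $\{H=1\}$, almost surely under both structures, with $\eta\le1$. Then $\mathbb E[H(P-P')^2]\le8\eta\,\mathbb EH$.*

*Proof.* By (6), and since $|A-A'|\le3$ on $\{H=1\}$,

$$\mathbb E[H(A-A')(P-A')]=\mathbb E'[H(A-A')(P'-A')]\le3\eta\,\mathbb E'H=3\eta\,\mathbb EH.$$

On $\{H=1\}$ we also have $(A-A')(P-A')\ge(P-P')^2-5\eta$. ∎

**Proof of Proposition 1.** Write the difference being integrated as $h(x)=g(x\beta)-\tilde g(x\beta')$. Here $g$ has slope at least $\lambda$ on $[-1,1]$, and $\tilde g$ is nondecreasing. We may assume $\beta\ne\beta'$. Let $\sigma$ be the reflection exchanging these two vectors. Then

$$h(x)-h(\sigma x)=[g(x\beta)-g(x\beta')]+[\tilde g(x\beta)-\tilde g(x\beta')].$$

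The two brackets never have opposite signs, so $|h(x)-h(\sigma x)|\ge\lambda|x(\beta-\beta')|$. Since $\sigma$ preserves $\nu$, we obtain $2\|h\|_{L^2(\nu)}\ge\lambda\|\beta-\beta'\|/\sqrt{b+2}$. Identification follows from (1). ∎

**Proof of Theorem 1(i).** Fix $1\le\ell\le d$, and put $t=d^{2/3}\ell^{1/3}$.

*Step 1: consumer types.* A type is a pair $(v,\epsilon)\in\mathbb R\times\mathbb R^d$, labeled "first" or "second". Its thresholds are $h_j=v+\epsilon_1-\epsilon_j$ for $j\ge2$. A first type *buys* if $u_j\le h_j$ for every $j\ge2$. Thus $P$ is the $F$-probability that the first type $(u_1,\epsilon)$ buys. Give the first types the law of $(x\beta,\epsilon)$ under $\nu\otimes F$. Here and below, the definitions for second types use $u',\beta',F'$ instead. The types have total mass 2.

Let $\mathcal E$ be an event of positive probability under the first structure, defined by finitely many conditions $u_j>a$ or $u_j'>a$ with $j\ge2$. The variable $u_j$ *threatens* a first type if $h_j<\operatorname{ess\,sup}(u_j\mid\mathcal E)$. We call the type

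- *lost* if one of the conditions is $u_j>a$ with $a\ge h_j$;
- *narrow* if it is not lost and at most $t$ variables threaten it;
- *open* otherwise.

Adding a condition never creates an open type.

*Step 2: pruning.* Start with no conditions. Suppose that the open types currently have mass $\omega>0$. There are fewer than $2d$ variables, so one of them, say $u_j$, threatens open types of mass greater than $\omega t/(2d)$. By continuity of measure, there is an $a<\operatorname{ess\,sup}(u_j\mid\mathcal E)$ such that those among them with $h_j\le a$ still have mass greater than $\omega t/(2d)$.

Add the condition $u_j>a$. The event keeps positive probability, and these types become lost. After at most $r_0=\lceil4\ell d/t\rceil$ steps, the open mass is at most $2e^{-2\ell}$. Fix the resulting event $\mathcal E$, which depends only on $X_{-1}$.

*Step 3: approximation.* Put $r=\lceil C_0\sqrt{t\ell}\,\rceil$, and suppose that $r_0+2r\le m-1$. On $\mathcal E$, every variable is almost surely at most the essential supremum used in Step 1. By (6), this holds under the second structure too. Outside a single null set, therefore, on $\mathcal E$ no lost type buys, and a narrow type buys exactly when each of its threatening variables is at most its threshold.

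To a narrow type assign the polynomial of Lemma 1 in the indicators of these comparisons. Assign zero to the other types. Integrating the value for the first type $(u_1,\epsilon)$ against $F$ defines a function $A$. Expanding into monomials shows that $A$ has order $r$. Define $A'$ in the same way.

Let $\omega(v)$ be the $F$-probability that the first type $(v,\epsilon)$ is open, and define $\omega'(v)$ similarly. On $\mathcal E$, almost surely under both structures,

$$|A-P|\le e^{-\ell}+\omega(u_1),\qquad |A'-P'|\le e^{-\ell}+\omega'(u_1').$$

By Markov's inequality, the set $G=\{x:\omega(x\beta)+\omega'(x\beta')\le e^{-\ell}\}$ has $\nu(G^c)\le2e^{-\ell}$.

*Step 4: conclusion.* Apply Lemma 2 with $H=\mathbf 1_{\mathcal E}\mathbf 1\{X_1\in G\}$ and $\eta=2e^{-\ell}$. By Assumption 1 and Proposition 1,

$$\kappa\Pr(\mathcal E)\left[\frac{\lambda^2\|\beta-\beta'\|^2}{4(b+2)}-2e^{-\ell}\right]\le\mathbb E[H(P-P')^2]\le16e^{-\ell}\Pr(\mathcal E).$$

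Dividing by $\Pr(\mathcal E)$ gives $\lambda\|\beta-\beta'\|\le C\sqrt{b/\kappa}\,e^{-\ell/2}$.

Finally, $r_0+2r+1\le C_1d^{1/3}\ell^{2/3}$ for an absolute constant $C_1\ge1$. Take $\ell=(m/C_1)^{3/2}d^{-1/2}$. If this number is below 1, the theorem is trivial, because $\lambda\le1/2$. ∎

**Proof of Theorem 1(ii).** Define $A$ and $A'$ by applying Lemma 1 to all $d-1$ comparisons of every type. They have order $r=\lceil C_0\sqrt{d\ell}\,\rceil$ and uniform error at most $e^{-\ell}$. If $2r\le m-1$, then Proposition 1 and Lemma 2 with $H=1$ give

$$\frac\kappa2\cdot\frac{\lambda^2\|\beta-\beta'\|^2}{4(b+2)}\le\mathbb E(P-P')^2\le8e^{-\ell}.$$

Take $\ell=cm^2/d$. The case $\ell<1$ is again trivial. ∎

## Appendix B. Proofs of Theorem 2 and Corollary 1

We use two elementary identities. First, for $1\le j\le J$,

$$\prod_{i\le J,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2(J!)^2}{(J-j)!\,(J+j)!}\le2.\tag{7}$$

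Second, if $z\in\{0,1\}^n$ is uniform among the strings with $w$ ones, and $|S|=h$, then

$$\mathbb E\prod_{j\in S}z_j=\frac{w(w-1)\cdots(w-h+1)}{n(n-1)\cdots(n-h+1)}.\tag{8}$$

**Lemma 3.** *Let $r,\ell$ be positive integers and $n=128\ell r^3$. There are a random pair $(L,\theta)$ and a nonzero $\psi:\{0,1\}^n\to\mathbb R$ with the following properties.*

*(a) $\sum_z\psi(z)f(z)=0$ whenever $f$ depends on at most $\ell r$ coordinates.*

*(b) On the support of $\psi$, the function $D$ in (2) has the sign of $\psi$, and $|D|\ge9^{-\ell}$.*

*Proof. Step 1: one block.* Lagrange interpolation at $1,4,16,\dots,4r^2$ (the point 1 and the points $4j^2$) gives $q(0)=\sum_wc_wq(w)$ for polynomials of degree at most $r$. We have $c_1>0$, and $|c_{4j^2}|\le2/(4j^2-1)$ by (7). The negative parts $c_w^-$ therefore have sum $a\le1$. Writing $\delta_w$ for a point mass, the two probability measures

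$$\tfrac12\Big(\delta_0+\sum_wc_w^-\delta_w+(1-a)\delta_1\Big),\qquad\tfrac12\Big(\sum_wc_w^+\delta_w+(1-a)\delta_1\Big)$$

have equal moments up to order $r$. Let $\pi_0,\pi_1$ be the exchangeable laws on $\{0,1\}^{4r^2}$ whose numbers of ones have these distributions. By (8), they agree on every set of $r$ coordinates. The zero string has probability $1/2$ under $\pi_0$ and probability 0 under $\pi_1$.

*Step 2: dependent bits.* Put $T=32r$. We claim that there are $r$-wise independent fair bits $B_1,\dots,B_T$ supported on $K=\{\sum_iB_i\le3T/4\}$.

Otherwise, separation of finite-dimensional convex sets gives a polynomial $g$ of degree at most $r$ that is positive on $K$ and has mean zero under the uniform law. Bonami's (1970) inequality states that $\|g\|_4\le3^{r/2}\|g\|_2$ under this law. With Hölder's inequality it yields $\|g\|_2\le3^r\|g\|_1$. Hoeffding's inequality gives $\Pr(K^c)\le e^{-4r}$. Therefore

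$$\|g\|_1=2\,\mathbb Eg^-\le2\|g\|_2\Pr(K^c)^{1/2}\le2(3/e^2)^r\|g\|_1<\|g\|_1,$$

a contradiction.

*Step 3: $T$ blocks.* Let $\Pi_1=\pi_1^{\otimes T}$. To define $\Pi_0$, draw the bits of Step 2. Set block $i$ to zero if $B_i=0$, and otherwise draw it independently from $\pi_0$ conditioned on being nonzero. Any $r$ coordinates meet at most $r$ blocks. Their law under $\Pi_0$ is thus the same as under $\pi_0^{\otimes T}$, and hence the same as under $\Pi_1$. Put $\psi=\Pi_0-\Pi_1$.

With probability $8/9$, let $L$ be a uniformly chosen block and $\theta=1$. Otherwise let $L$ be empty and $\theta=-1$. Then $D$ equals $8/9$ times the fraction of zero blocks, minus $1/9$. It is at least $1/9$ on the support of $\Pi_0$ and equals $-1/9$ on that of $\Pi_1$. This proves the case $\ell=1$.

*Step 4: products.* Take $\ell$ independent copies on disjoint sets of coordinates. Multiply the functions $\psi$, multiply the signs $\theta$, and take the union of the lists. The functions $D$ then multiply, which gives (b). Any set of at most $\ell r$ coordinates meets some copy in at most $r$ places, which gives (a). ∎

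The next lemma must also control where the probability lies, since Assumption 2 concerns half of the markets.

**Lemma 4.** *Let $\ell,J$ be positive integers. There are a random pair $(s,\theta)\in[e^{-4},1]\times\{\pm1\}$ and a function $\psi$ on $\{1,\dots,9\ell J^2\}$, with $\psi(1)=1$, such that the following hold for the functions in (4).*

*(a) $\sum_w\psi(w)q(w)=0$ for every polynomial $q$ of degree less than $\ell J$.*

*(b) On the support of $\psi$, $\chi$ has the sign of $\psi$, and $|\chi(w)|\ge e^{-C\ell-5w}$.*

*(c) $\displaystyle18\sum_{w>1,\ \psi(w)\neq0}\psi(w)\frac{\phi(w)}{\chi(w)}\le\frac{\phi(1)}{\chi(1)}$.*

*Proof. Step 1: interpolation nodes.* For $j\le J$ put $t_j=2-j^{-1/4}$ and $a_j=4j^2t_j$. Let $W_j$ consist of the $\ell$ integers in $[\ell a_j,\ell a_j+\ell)$, and let $W=\bigcup_jW_j$. Since $t_j$ increases and lies in $[1,2)$,

$$|a_i-a_j|\ge4|i^2-j^2|,\qquad W_j\subset[4\ell j^2,\,9\ell j^2].\tag{9}$$

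Set $\psi(1)=1$,

$$\psi(w)=-\prod_{v\in W\setminus\{w\}}\frac{v-1}{v-w}\qquad(w\in W),$$

and $\psi=0$ elsewhere. Lagrange interpolation gives (a). If $w\in W_j$ has $h$ predecessors in $W_j$, then

$$\prod_{v\in W_j\setminus\{w\}}|v-w|=h!\,(\ell-1-h)!\ge\frac{(\ell-1)!}{2^{\ell-1}}\ge\Big(\frac{\ell}{2e}\Big)^{\ell-1}.\tag{10}$$

*Step 2: decay of $\psi$.* Let $w\in W_j$. By (9) and (10), the factors of $|\psi(w)|$ from $W_j$ have product at most $(Cj^2)^\ell$. The other factors have product at most

$$\Bigg(\prod_{i\ne j}\frac{a_i+1}{|a_i-a_j|-1}\Bigg)^{\ell}\le\Bigg(C\prod_{i\ne j}\Big|1-\frac{a_j}{a_i}\Big|^{-1}\Bigg)^{\ell},$$

because (9) bounds both $\sum_i1/a_i$ and $\sum_{i\ne j}1/|a_i-a_j|$.

For $i>j$ we have $|1-a_j/a_i|\ge|1-j^2/i^2|$. For $i<j$ the same bound holds with an additional factor $t_j/t_i\ge1$. This factor is at least $1+cj^{-1/4}$ when $i\le j/2$. Using (7), we obtain

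$$|\psi(w)|\le\big(Cj^2e^{-cj^{3/4}}\big)^\ell.\tag{11}$$

*Step 3: the random pair.* For $v\in W_i$ put $\gamma_v=i^{-3/2}/\ell$ and $\zeta_v=v+\frac12$. Also put $\gamma_1=1$ and $\zeta_1=1+\varepsilon$, where $\varepsilon\in(0,1]$ is chosen below.

Independently for each $v\in W\cup\{1\}$, let $(s_v,\theta_v)=(e^{-\gamma_v},1)$ with probability $1/(1+e^{-\gamma_v\zeta_v})$, and let $(s_v,\theta_v)=(1,-1)$ otherwise. Set $s=\prod_vs_v$ and $\theta=\prod_v\theta_v$. Since $\sum_v\gamma_v\le1+\sum_ii^{-3/2}<4$, we have $s\ge e^{-4}$. By independence,

$$f(w):=\frac{\chi(w)}{\phi(w)}=\prod_{v\in W\cup\{1\}}\tanh\frac{\gamma_v(\zeta_v-w)}2.$$

Counting negative factors shows that $f$ has the sign of $\psi$ on $W\cup\{1\}$.

*Step 4: a lower bound on $|f|$.* Let $w\in W_j$. The factor with $v=1$ has modulus at least $\tanh1$. For $v\in W_j$, the argument of $\tanh$ has modulus at most $1/2$, and $|\zeta_v-w|\ge\frac12\max\{1,|v-w|\}$. By (10) and the inequality $\tanh x\ge x/2$ on $[0,1]$, these factors contribute at least $(cj^{-3/2})^\ell$.

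Now let $v\in W_i$ with $h=|i-j|\ge1$. By (9), $|\zeta_v-w|\ge2\ell|i^2-j^2|$. The argument therefore has modulus at least

$$\frac{|i^2-j^2|}{i^{3/2}}\ge\frac h{\sqrt{i+j}}\ge\min\Big\{\frac h{2\sqrt j},\ \sqrt{h/2}\Big\}.$$

The function $\log\coth$ is decreasing, integrable on $(0,\infty)$, and exponentially small at infinity. Hence minus the logarithm of the modulus of the product of these factors is at most

$$2\ell\sum_{h\ge1}\Big(\log\coth\frac h{2\sqrt j}+\log\coth\sqrt{h/2}\Big)\le C\ell\sqrt j.$$

Altogether, uniformly in $\varepsilon$,

$$|f(w)|\ge e^{-C\ell\sqrt j}\qquad(w\in W_j).\tag{12}$$

At $w=1$, each factor from $W_i$ has argument at least $\sqrt i$. It follows that

$$\varepsilon e^{-C\ell}\le f(1)\le\varepsilon.\tag{13}$$

*Step 5: conclusion.* The exponent $j^{3/4}$ in (11) dominates the exponent $\sqrt j$ in (12). For an absolute constant $C_2>0$, therefore,

$$\sum_{w\in W}\frac{\psi(w)}{f(w)}\le\ell\Big(\sum_{j\ge1}Cj^2e^{C\sqrt j-cj^{3/4}}\Big)^\ell\le e^{C_2\ell}.$$

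Take $\varepsilon=e^{-C_2\ell}/18$. Then (13) gives (c), and also (b) at $w=1$. For $w\in W_j$, part (b) follows from (12), the bound $\phi(w)\ge e^{-4w}$, and $C\ell\sqrt j\le4\ell j^2+C'\ell\le w+C'\ell$. ∎

**Proof of Theorem 2.** It suffices to make $(X_1,X_S,y)$ have the same law under both structures whenever $|S|\le m$. Indeed, fix a design's random seed and a possible sequence of rows read in the observed markets. Whether this sequence occurs, and the record when it does, are determined by those rows and the vectors $y$. Markets are independent, so these variables have the same joint law under both structures. Summing over the finitely many sequences proves equivalence.

*Part (i).* Assume $m\le d/300$. Put $r=\min\{m,\lfloor\sqrt{d/(300m)}\rfloor\}$ and $\ell=\lceil m/r\rceil$. Then

$$\ell r\ge m,\qquad128\ell r^3\le256mr^2\le d-2,\qquad\ell\le1+35\sqrt{m^3/d}.$$

Use Lemma 3 in the population of Section 4.2, leaving any extra rivals unpromoted. With suitable constants, the hypothesis gives $\lambda\|\beta-\beta'\|\le9^{-\ell}/6$. On the support of $\psi$, the second term of $\Delta$ in (3) is then at most one third of the first in modulus. So $\psi(z)/\Delta(x,z)$ is positive there, and varies with $x$ by a factor of at most 2.

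In both structures, give $(x,z)$ the law proportional to

$$\frac{\psi(z)}{\Delta(x,z)}\,\nu(dx)$$

on the support of $\psi$. The conditional law of $x$ is at least $\nu/2$, so both structures satisfy Assumption 1.

By (3), the difference of the two laws of $(x,z,y)$ is a constant multiple of $\nu\otimes\psi$ when alternative 1 is chosen. It is the opposite measure when alternative 2 is chosen, and zero otherwise. By Lemma 3(a), the required marginals of this difference vanish.

*Part (ii).* Put $J=\min\{m+1,\lfloor d/(40m)\rfloor\}$ and $\ell=\lceil(m+1)/J\rceil$. Then

$$\ell J\ge m+1,\qquad9\ell J^2\le36mJ\le d-1,\qquad\ell\le1+320m^2/d.$$

Use Lemma 4 in the population of Section 4.3. With suitable constants, the hypothesis and Lemma 4(b) give $\lambda\rho^{w-1}\|\beta-\beta'\|\le|\chi(w)|/8$ on the support of $\psi$. By (5), the ratio $(P'-P)/\chi$ lies in $[1/8,3/8]$ there. On this support define

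$$M(x,w)=\frac{\psi P'}{P'-P},\qquad M'(x,w)=\frac{\psi P}{P'-P}.$$

Both lie between $\frac13\psi\phi/\chi$ and $6\psi\phi/\chi$, so both are positive. Moreover,

$$MP=M'P',\qquad M-M'=\psi.\tag{14}$$

Since $\sum_w\psi(w)=0$, they have the same sum $Z(x)$ over $w$.

Draw $x$ from $\nu$. Draw $w$ with probabilities $M/Z$ in the first structure and $M'/Z$ in the second. Then promote a uniformly chosen set of $w$ rivals. Lemma 4(c) gives $\Pr(w=1\mid x)\ge1/2$ in both structures. By Bayes' rule, the conditional law of $x$ given any $z$ with $w=1$ is at least $\nu/2$. Such values of $z$ are regular, so Assumption 2 holds. Replacing 18 by a larger constant in Lemma 4 gives any fixed fraction below one in place of $1/2$.

Now condition on $x$. By (14), the two laws agree on the event that product 1 is chosen. For a rival $j$ and a set $S$ of at most $m$ rivals, the expectations of $y_j\prod_{i\in S}z_i$ differ by

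$$\frac1{Z(x)}\sum_w\psi(w)\cdot\frac1w\,\mathbb E\Big[\prod_{i\in S\cup\{j\}}z_i\ \Big|\ w\Big].$$

By (8), the expression multiplying $\psi(w)$ is a polynomial in $w$ of degree at most $m$. The sum vanishes by Lemma 4(a). Monomials span the functions of any $m$ binary coordinates, so the required laws agree.

*Small measurement errors.* Carry out either construction with slope $\lambda/\tau$, and let $\tilde y$ be the resulting individual choice. Give these consumers mass $\tau$. Each remaining consumer is loyal to a uniformly chosen alternative $i$, with shocks $U_j+100\cdot\mathbf 1\{j=i\}$. Set $y_j=(1-\tau)/d+\tau\tilde y_j$. Then (1) holds, the slope is $\lambda$, and the stated bounds on shares and errors hold. Equivalence is preserved because $y$ is the same function of $\tilde y$ in both structures. ∎

**Proof of Corollary 1.** Theorem 1 gives the upper bounds, together with Proposition 1 for $m=d$. For the lower bounds, apply Theorem 2 with $\|\beta-\beta'\|=3\delta/2$. When $\lambda$ is below a small absolute constant and $m\le cd$, its hypothesis holds if $\sqrt{m^3/d}\le c\Lambda$ in part (i), and if $m^2/d\le c\Lambda$ in part (ii). ∎
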